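\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\Sp}{\mathcal S}
\newcommand{\st}{:\;}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{obs}[prop]{Observation}
\newtheorem{claim}{Claim}

\begin{document}

\begin{center}\LARGE Split rank with few directions: nearly tight bounds\\ for integer-free polytopes in a box.
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Pashkovich proved that rational polyhedra have finite split rank by means of a potential function built from at most $n+1$ split directions per inequality. For a polytope in $[0,M]^n$ without integer points, this potential is $O(M^n)$. We determine how much faster any set of $N$ directions can prove emptiness, for fixed $n$ and $N$ and growing $M$. If the directions are chosen before the polytope, then the worst case takes $\Omega(M^{n-1})$ rounds, however large their coefficients are, and $n$ directions attain this order. If they are chosen optimally for the polytope and $n\le N\le 2^n$, then the worst case takes $M^{\,n-\log_2N\pm O(\log n)}$ rounds. The bounds are in terms of the box and not of the encoding length.
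\end{abstract}

For a convex set $Q\subseteq\R^n$ and a nonempty set $\D\subseteq\Z^n$ of \emph{directions}, let
$$\Sp_\D(Q):=\bigcap_{d\in\D}\conv\big(Q\cap\{x\in\R^n\st dx\in\Z\}\big),$$
and let $\Sp^t_\D(Q)$ be the result of $t$ \emph{rounds} of this operation. The choice $\D=\Z^n$ gives the split closure of Cook, Kannan and Schrijver~\cite{CKS}. A polytope $Q$ is \emph{integer-free} if $Q\cap\Z^n=\varnothing$. In that case $\rk_\D(Q)$ denotes the least $t$ with $\Sp_\D^t(Q)=\varnothing$, or $\infty$ if there is none. This number cannot increase when $\D$ grows or $Q$ shrinks. Throughout, $n\ge2$ and $M\ge 2$ are integers and $\log$ has base $2$.

Pashkovich~\cite{Pashkovich} showed that each inequality of the integer hull of a rational polyhedron is obtained in finitely many rounds from a single set $\D$ of at most $n+1$ directions. His argument tracks the maxima of these directions over the successive closures. For an integer-free polytope in $[0,M]^n$, his nonzero directions can be taken to be
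\begin{equation}\label{lex}
d_1:=e_1,\qquad d_i:=(2M+1)d_{i-1}+e_i\quad(i=2,\ldots,n),
\end{equation}
and their maxima range over intervals of length $O(M^n)$. The argument thus uses few directions, and it needs to know nothing about the polytope except a bounding box. Can a better choice of few directions give a much better bound of this kind? Our main result says that it cannot.

\begin{theorem}\label{TH-lower}
Let $N\ge n$ and suppose that $k:=\lceil\log(2n^2N)\rceil\le n-2$. For every $M$ there is an integer-free rational polytope $Q\subseteq[0,M]^n$ such that
$$\rk_\D(Q)\ge\Big(\frac{M}{96\,n^4N^5}\Big)^{n-k-1}\qquad\text{for every $\D\subseteq\Z^n$ with $|\D|\le N$.}$$
\end{theorem}

Here $\D$ may depend on $Q$, and its coefficients are unrestricted. For $N=n+1$ the exponent is $n-O(\log n)$, and already $M=n^{10}$ forces $n^{\Omega(n)}$ rounds. The loss of $\log N$ in the exponent is unavoidable.

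\begin{theorem}\label{TH-upper}
Let $1\le k\le n-4$. For every integer-free polytope $Q\subseteq[0,M]^n$ there is a set $\D$ of at most $2n^32^k$ directions with $\rk_\D(Q)\le C_nM^{n-k+1}$, where $C_n$ depends only on $n$.
\end{theorem}

Let $\rho(n,N,M)$ be the maximum of $\min_{|\D|\le N}\rk_\D(Q)$ over all integer-free rational polytopes $Q\subseteq[0,M]^n$. For fixed $n$ and $N\ge n$, the two theorems give
\begin{equation}\label{tradeoff}
\Omega\big(M^{\,n-\log N-2\log n-3}\big)\le\rho(n,N,M)\le O\big(M^{\max\{5,\ n-\log N+3\log n+3\}}\big).
\end{equation}
Indeed, the left side is trivial when Theorem~\ref{TH-lower} does not apply. For the right side take $k=\min\{n-4,\lfloor\log(N/(2n^3))\rfloor\}$, and use~\eqref{basic} below if $k\le0$. So, up to $O(\log n)$ in the exponent, each doubling of the number of directions saves one factor of $M$, over the whole range $n\le N\le2^n$.

If the directions depend only on the box, then no fixed number of them lowers the exponent below $n-1$.

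\begin{theorem}\label{TH-fixed}
For every $M$ and every set $\D\subseteq\Z^n$ of $N$ directions there is an integer-free rational polytope $Q\subseteq[0,M]^n$, obtained from the box by adding two inequalities, such that
$$\rk_\D(Q)\ge\Big(\frac{M}{96\,n^4N^2}\Big)^{n-1}.$$
\end{theorem}

Together with~\eqref{basic}, this shows that the worst case for the directions~\eqref{lex} is $\Theta(M^{n-1})$ in fixed dimension.

The lower bounds also apply, in one more dimension, to a nonempty integer hull. The convex hull of $[0,M]^n\times\{0\}$ and $Q\times\{1\}$ has integer hull $[0,M]^n\times\{0\}$, and deriving $x_{n+1}\le0$ requires emptying $Q\times\{1\}$. On the other hand, our polytopes pass extremely close to integer points, at a distance supplied by a compactness argument. We claim no lower bound in terms of encoding length.

\smallskip

Unrestricted split closures behave very differently. Cook, Coullard and Tur\'an~\cite{CCT} refute every integer-free rational polytope with a number of cuts depending only on $n$, and Bhardwaj and Narayanan~\cite{BN} bound the split rank by a polynomial in the encoding length. Known lower bounds on the split rank include $\Omega(n)$ in the unit cube, see~\cite{DD}, and $\Omega(\log M)$ in dimension three~\cite[Lemma~19]{CDDFG}.

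For the unit vectors as directions, $n$ rounds suffice when $M=1$~\cite{Balas}. Basu, Conforti, Di Summa and Jiang~\cite[Theorem~2.9]{BCDJ} give a polytope in $[0,M]^3$ and a valid inequality that needs $\Omega(M)$ cuts from these directions. Conforti, De Santis, Di Summa and Rinaldi~\cite{CDDR} show that their lexicographic cutting plane algorithm can need $2^n-1$ cuts. Both results concern a particular family of cuts. We know of no earlier lower bound on the number of rounds that is superlinear in $M$ in fixed dimension.

\smallskip

The \emph{width} of a compact set $F$ in direction $d$ is $w_F(d):=\max_{x\in F}dx-\min_{x\in F}dx$. Its \emph{lattice width} is the infimum of $w_F(d)$ over all nonzero integral $d$. Both our lower and our upper bounds use the flatness theorem.

\begin{theorem}[see {\cite[Section VII.8]{Barvinok}}]\label{TH-flat}
If $F\subseteq\R^m$ is nonempty, compact, convex and disjoint from $\Z^m$, then $w_F(d)\le m^{5/2}$ for some nonzero $d\in\Z^m$.
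\end{theorem}

We also use the classical device of removing one face at a time, as in~\cite{CCT}.

\begin{obs}\label{obs-peel}
Let $Q$ be a nonempty integer-free polytope, let $\D$ be finite, $d\in\D$ and $r\ge1$. If $\rk_\D(Q\cap\{dx=\gamma\})\le r$ for all $\gamma\in\Z$, then $\rk_\D(Q)\le(2w_Q(d)+3)r$.
\end{obs}

\begin{proof}
If $dx\le\gamma$ is valid for a polytope $K$, then $\Sp_\D(K)\cap\{dx=\gamma\}=\Sp_\D(K\cap\{dx=\gamma\})$. So once $dx\le\gamma$ holds with $\gamma\in\Z$, at most $r$ rounds empty the face $dx=\gamma$, and one more gives $dx\le\gamma-1$. The first round gives $dx\le\lfloor\max_Qdx\rfloor$, and $d$ takes at most $w_Q(d)+1$ integer values on $Q$. Hence $1+(w_Q(d)+1)(r+1)$ rounds suffice.
\end{proof}

Apply this to the directions $d_1,\ldots,d_{n-1}$ of~\eqref{lex} in turn. Once $d_1x,\ldots,d_{i-1}x$ are fixed at integers, $d_ix$ differs from $x_i$ by an integer constant. In particular, $d_n$ empties each of the final slices in one round. So these directions satisfy
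\begin{equation}\label{basic}
\rk_\D(Q)\le(2M+3)^{n-1}\qquad\text{for every integer-free polytope $Q\subseteq[0,M]^n$.}
\end{equation}

Section~\ref{sec-lower} proves Theorems~\ref{TH-lower} and~\ref{TH-fixed}, and Section~\ref{sec-upper} proves Theorem~\ref{TH-upper}.

\section{The proof of the lower bounds}\label{sec-lower}

Say that $\D\subseteq\Z^n$ \emph{misses} a vector $a\in\Z^n$ if $a$ is not a linear combination of $n-1$ or fewer vectors of $\D$. Both lower bounds come from the following statement about slabs, which are relatives of Jeroslow's example~\cite{Jeroslow}.

\begin{prop}\label{PR-slab}
For every nonzero $a\in\Z^n$ and all $M$ and $N$ there are $\alpha\in\Z$ and a rational $\varepsilon>0$ such that the integer-free polytope
$$Q_\varepsilon:=\{x\in[0,M]^n\st\alpha+\varepsilon\le ax\le\alpha+1-\varepsilon\}$$
satisfies
$$\rk_\D(Q_\varepsilon)\ge\tau:=\frac1{\|a\|_1}\Big(\frac{M-1}{24\,n^4N}\Big)^{n-1}$$
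for every set $\D$ of at most $N$ directions that misses $a$.
\end{prop}

The slab almost touches about $M^{n-1}/\|a\|_1$ integer points on the hyperplane $ax=\alpha$. We show that the closures keep almost touching a set of such points as long as, in each direction, some part of the slab survives farther out. We use lower-dimensional pieces as these outer parts. By induction, each piece survives for a time proportional to its number of integer points. So on average only a bounded number of points is lost per round.

\bigskip

The function $ax$ takes at most $\|a\|_1(M-1)$ values on $\{1,\ldots,M-1\}^n$. Let $\alpha$ be a most frequent value, and put
$$H:=\{x\st ax=\alpha\},\qquad H^+:=\{x\st ax>\alpha\},\qquad Y^*:=H\cap\{1,\ldots,M-1\}^n.$$
Then $|Y^*|\ge(M-1)^{n-1}/\|a\|_1$.

Suppose that no $\varepsilon$ works. Then for every integer $\nu\ge2$ there is a set $\D^\nu=\{d_1^\nu,\ldots,d_N^\nu\}$, listed with repetitions if necessary, that misses $a$ and has $\rk_{\D^\nu}(Q_{1/\nu})<\tau$. By a diagonal argument we pass to a subsequence along which, for every $j$ and every $z\in\Z^n$, the integer $d_j^\nu z$ is eventually constant or tends to infinity in absolute value. Define the convex sets
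$$K_t:=\{x\st x\in\Sp^t_{\D^\nu}(Q_{1/\nu})\text{ for all large }\nu\}.$$
They are contained in $K_0=\{x\in[0,M]^n\st\alpha<ax<\alpha+1\}$. To reach a contradiction it suffices to prove that
\begin{equation}\label{goal}
K_t\ne\varnothing\qquad\text{for every integer $t$ with $0\le t<\tau$.}
\end{equation}

\bigskip

Call an index $j$ \emph{stable} on a rational linear subspace $L$ if $d_j^\nu z$ is eventually constant for each $z\in L\cap\Z^n$. The restriction of $d_j^\nu$ to $L$ is then the same linear function $d_j$ for all large $\nu$.

A \emph{flat} is the affine hull of two or more integer points of $H$. For a flat $A$, let $L_0:=\R^n$, and let $L_{r+1}$ be the common kernel in $L_r$ of all $d_j$ such that $j$ is stable on $L_r$ and $d_j$ vanishes on $A-A$. These subspaces decrease and contain $A-A$. Let $L(A)$ be the subspace at which they stop decreasing, and put $V(A):=A+L(A)$. We have
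\begin{equation}\label{V}
V(A')\subseteq V(A)\ \text{ for flats }A'\subseteq A,\qquad\text{and}\qquad V(A)\not\subseteq H.
\end{equation}
The first statement follows by induction on $r$, since stability passes to subspaces. For the second, note that for large $\nu$ the nonzero space $L(A)$ is the common kernel of a subset of $\D^\nu$. This subset has rank at most $n-1$, so its span does not contain $a$. Thus $a$ does not vanish on $L(A)$.

Fix an integer point $z_A\in A$. Let $E(A)$ be the set of affine functions $x\mapsto\pm d_j(x-z_A)$ on $V(A)$, where $j$ is stable on $L(A)$ and $d_j$ is not identically zero on $L(A)$. There are at most $2N$ of them, and they are integral at integer points. None of them is constant on $A$, because the subspaces $L_r$ stop decreasing at $L(A)$.

\bigskip

Write $V=V(A)$. A convex set $K\subseteq V\cap H^+$ \emph{covers} a point $x\in V\cap H$ if $U\cap V\cap H^+\subseteq K$ for some neighbourhood $U$ of $x$. Below, $\cl$ is the topological closure, and $\intr$ is the interior relative to the flat $A$ under discussion.

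\begin{claim}\label{cl-cover}
The points covered by $K$ form the interior of $H\cap\cl K$ relative to $V\cap H$. If $K$ covers a point of $A$, then the points of $A$ covered by $K$ form the set $\intr(A\cap\cl K)$.
\end{claim}

\begin{proof}
By~\eqref{V}, $V\cap H$ is a hyperplane of $V$, so a covered point is interior to $H\cap\cl K$. Conversely, let $x$ be such an interior point and take $p\in K$. The pyramid with apex $p$ over a small neighbourhood of $x$ in $V\cap H$ lies in $\cl K$. Since $K$ is convex, the interior of this pyramid relative to $V$ lies in $K$. Hence $K$ covers $x$.

For the second statement, let $x_0\in A$ be covered. Any other point of $\intr(A\cap\cl K)$ lies strictly between $x_0$ and a point of $A\cap\cl K$, so it is interior to $H\cap\cl K$ as well. The reverse inclusion is clear.
\end{proof}

Define
$$Z_t(A):=A\cap\cl(K_t\cap V(A)),\qquad\Omega_t(A):=\{x\in A\st K_t\cap V(A)\text{ covers }x\}.$$
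By Claim~\ref{cl-cover}, the set $\Omega_t(A)$ is either empty or the interior of the closed convex set $Z_t(A)$. By~\eqref{V}, flats $A'\subseteq A$ satisfy
\begin{equation}\label{restrict}
A'\cap\Omega_t(A)\subseteq\Omega_t(A')\qquad\text{and}\qquad Z_t(A')\subseteq Z_t(A).
\end{equation}

\begin{claim}\label{cl-survive}
Let $Y$ be a finite set of integer points with $\aff Y=A$ and $\intr\conv Y\subseteq\Omega_t(A)$. Suppose that for every $f\in E(A)$ some $g\in Z_t(A)$ has $f(g)>\max_Yf$. Then $\intr\conv Y\subseteq\Omega_{t+1}(A)$.
\end{claim}

\begin{proof}
Put $K:=K_t\cap V$, and $K^f:=\conv\{x\in K\st f(x)\in\Z\}$ for $f\in E(A)$. We first show that $K^f$ covers $\intr\conv Y$.

The hypothesis for $f$ and $-f$ gives $p^+,p^-\in K$ with $f(p^+)>\max_Yf$ and $f(p^-)<\min_Yf$. Let $x\in\cl K$ be such that $f(x)$ is an integer in $[\min_Yf,\max_Yf]$. Take points of $K$ converging to $x$, and move each of them towards $p^+$ or $p^-$ until $f$ has the value $f(x)$. The moved points lie in $K^f$ and still converge to $x$. So $x\in\cl K^f$. In particular, $Y\subseteq\cl K^f$.

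Choose $y_0,y_1\in Y$ with $f(y_0)\ne f(y_1)$. The set $\Omega_t(A)$ is convex and dense in $Z_t(A)$, on which $f$ takes values both above and below $f(y_0)$. So some $x_0\in\Omega_t(A)$ has $f(x_0)=f(y_0)$. By the preceding paragraph, $\cl K^f$ contains a neighbourhood of $x_0$ in $V\cap H\cap\{f=f(y_0)\}$. It also contains $y_1$. Hence the point $(x_0+y_1)/2$ of $A$ is interior to $H\cap\cl K^f$ relative to $V\cap H$. By Claim~\ref{cl-cover}, $K^f$ covers $\intr\conv Y$.

Now fix $x\in\intr\conv Y$. Choose an open neighbourhood $U$ of $x$ such that $O:=U\cap V\cap H^+$ lies in $K$ and in every $K^f$. Let $p\in O$ and $1\le j\le N$. We check that for all large $\nu$,
\begin{equation}\label{onedir}
p\in\conv\big(\Sp^t_{\D^\nu}(Q_{1/\nu})\cap\{y\st d_j^\nu y\in\Z\}\big).
\end{equation}
If $j$ is stable on $L(A)$ and $d_j$ vanishes there, then $d_j^\nu p=d_j^\nu z_A\in\Z$ for large $\nu$, and~\eqref{onedir} follows from $p\in K$. If $j$ is stable and gives $f\in E(A)$, then $p$ is a convex combination of finitely many points of $K$ at which $f$ is integral. For large $\nu$ these points witness~\eqref{onedir}. If $j$ is not stable, then $|d_j^\nu z|\to\infty$ for some $z\in L(A)\cap\Z^n$. Take $\delta>0$ with $p\pm\delta z\in O$. For large $\nu$ the segment between these two points lies in $\Sp^t_{\D^\nu}(Q_{1/\nu})$, and $d_j^\nu$ takes an integer value on each of its halves. This gives~\eqref{onedir} again.

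Thus $O\subseteq K_{t+1}$, and so $x\in\Omega_{t+1}(A)$.
\end{proof}

\bigskip

The next claim supplies the lower-dimensional pieces. Put $\omega:=2n^4$.

\begin{claim}\label{cl-cap}
Let $Y$ be a finite set of integer points of a flat $A$ that is not contained in a union of $\omega$ hyperplanes of $A$, and let $f\in E(A)$. There are $\sigma\in\R$ and a nonempty set $G\subseteq\Z^n\cap\intr\conv Y$ such that $G$ lies in a hyperplane of $A$, $f\ge\sigma$ on $G$, and
$$|\{y\in Y\st f(y)\ge\sigma\}|\le3\omega|G|.$$
\end{claim}

\begin{proof}
Identify $A$ with $\R^m$ and its integer points with $\Z^m$, where $m\le n-1$. For $\min_Yf\le\sigma\le\max_Yf$, let $C_\sigma:=\conv Y\cap\{f\ge\sigma\}$. The width of $C_\sigma$ in a fixed direction is a continuous concave function of $\sigma$. The lattice width of $C_\sigma$ is therefore concave and upper semicontinuous on a closed interval, and hence continuous. It is at least $\omega$ at the left endpoint, by the assumption on $Y$. It is $0$ at the right endpoint, where $f$ is constant on $C_\sigma$. Choose $\sigma$ so that $C:=C_\sigma$ has lattice width exactly $\omega$. Then $\sigma<\max_Yf$, so $C$ is full-dimensional.

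Let $\mu:=1/(2n)$. Every translate of $\mu C$ has lattice width $n^3>m^{5/2}$, so it contains an integer point by Theorem~\ref{TH-flat}. Hence $\mu C$ contains a measurable set $P$ of representatives of $\R^m/\Z^m$. Its integer translates are disjoint and have volume $1$, and
$$(C\cap\Z^m)+P\subseteq(1+\mu)C,\qquad(1-\mu)\intr C\subseteq(\Z^m\cap\intr C)-P.$$
Comparing volumes, we get
$$|C\cap\Z^m|\le\Big(\frac{1+\mu}{1-\mu}\Big)^m|\Z^m\cap\intr C|\le3\,|\Z^m\cap\intr C|.$$
The left side is positive, since $C$ contains a maximizer of $f$ on $Y$. The set $\Z^m\cap\intr C$ lies in at most $\omega$ parallel hyperplanes. Let $G$ be its largest part in one of them.
\end{proof}

Put $\lambda:=12N\omega=24\,n^4N$.

\begin{claim}\label{cl-life}
Let $Y\subseteq\Omega_t(A)\cap\Z^n$ be finite and nonempty, with $\dim\aff Y\le m$. Then $\conv Y$ meets $Z_{t+s}(A)$ for every integer $s$ with $0\le s<|Y|/\lambda^m$.
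\end{claim}

\begin{proof}
We use induction on $m$, for all $A$ and $t$ at once. For $m=0$ only $s=0$ occurs, and the statement is clear. Let $m\ge1$. If a subset of $Y$ of affine dimension less than $m$ has at least $|Y|/(2\omega)$ points, then we apply the induction hypothesis to that subset. So assume that there is no such subset. Then $\dim\aff Y=m$, and by~\eqref{restrict} we may assume that $A=\aff Y$. Moreover, no subset of $Y$ with at least $|Y|/2$ points lies in a union of $\omega$ hyperplanes of $A$.

We construct sets $Y=Y_0\supseteq Y_1\supseteq\cdots$ in steps $s=0,1,\ldots$, and stop as soon as fewer than $|Y|/2$ points remain. Until then we maintain
\begin{equation}\label{invariant}
\intr\conv Y_s\subseteq\Omega_{t+s}(A),
\end{equation}
which holds for $s=0$ by convexity. Each $f\in E(A)$ receives a succession of sets, called its \emph{guards}, each of which is on duty for a number of steps.

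At step $s$, consider every $f\in E(A)$ that has no guard on duty. Apply Claim~\ref{cl-cap} to $Y_s$ and $f$, obtaining $\sigma$ and $G$. Make $G$ the guard of $f$, on duty at the steps $s'$ with $s\le s'<s+|G|/\lambda^{m-1}$, and \emph{charge} to it the points $y\in Y_s$ with $f(y)\ge\sigma$. By~\eqref{invariant} we have $G\subseteq\Omega_{t+s}(A)$. So the induction hypothesis gives
\begin{equation}\label{duty}
\conv G\cap Z_{t+s'}(A)\ne\varnothing\qquad\text{whenever $G$ is on duty at step $s'$.}
\end{equation}
Obtain $Y_{s+1}$ from $Y_s$ by deleting all points charged at step $s$.

Every $f\in E(A)$ now has a guard on duty at step $s$. With the number $\sigma$ belonging to this guard, $f\ge\sigma$ on the convex hull of the guard and $f<\sigma$ on $Y_{s+1}$. If $|Y_{s+1}|\ge|Y|/2$, then $\aff Y_{s+1}=A$. In that case~\eqref{duty} and Claim~\ref{cl-survive}, applied to $Y_{s+1}$ at time $t+s$, give~\eqref{invariant} for $s+1$.

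If the construction never stops, then~\eqref{invariant} proves the claim. Otherwise more than $|Y|/2$ points are charged, so for some $f$ more than $|Y|/(4N)$ points are charged to the guards of $f$. By Claim~\ref{cl-cap}, the sizes of these guards add up to more than $|Y|/\lambda$. Their periods of duty follow one another without gaps from step $0$, so they include every integer $s$ with $0\le s<|Y|/\lambda^m$. All guards lie in $\conv Y$, and so~\eqref{duty} proves the claim.
\end{proof}

The hyperplane $H$ is a flat of dimension $n-1$, and $Y^*\subseteq\Omega_0(H)$ because $Y^*$ lies in the interior of the box. By Claim~\ref{cl-life}, $Z_t(H)\ne\varnothing$ for $0\le t<|Y^*|/\lambda^{n-1}$. Since $|Y^*|/\lambda^{n-1}\ge\tau$, this gives~\eqref{goal} and proves Proposition~\ref{PR-slab}.

\bigskip

It remains to choose the vectors $a$. We use the fact that a proper subspace of $\R^n$ contains at most a $1/R$ fraction of a grid with $R$ values per coordinate.

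\begin{proof}[Proof of Theorem~\ref{TH-fixed}]
The vectors not missed by $\D$ lie in at most $N^{n-1}$ proper subspaces. So $\D$ misses some $a\in\{0,1,\ldots,N^{n-1}\}^n$, and $\|a\|_1\le nN^{n-1}\le(2N)^{n-1}$. Apply Proposition~\ref{PR-slab} and use $M-1\ge M/2$.
\end{proof}

For Theorem~\ref{TH-lower} we need a short list of vectors, one of which is missed by any given $\D$. The \emph{zero pattern} of a list of polynomials at a point records which of them vanish there. R\'onyai, Babai and Ganapathy~\cite{RBG} proved that a list of polynomials in $v$ variables, whose degrees add up to $u$, has at most $\binom{u+v}{v}$ zero patterns. This is at most $(u+1)^v$. Let $N$ and $k$ be as in Theorem~\ref{TH-lower}, and put $p:=n-k\ge2$ and $R:=N^{2p}$.

\begin{claim}\label{cl-list}
There are vectors $a_v\in\{1,\ldots,R\}^p$, indexed by $v\in\{0,1\}^k$, such that every set of at most $N$ directions in $\Z^p$ misses one of them.
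\end{claim}

\begin{proof}
For $\D=\{d_1,\ldots,d_N\}\subseteq\Z^p$, let $X(\D)$ be the set of vectors in the grid $\{1,\ldots,R\}^p$ that $\D$ does not miss. Its density in the grid is at most $N^{p-1}/R<R^{-1/2}$. It suffices to consider sets $\D$ of rank at least $p-1$. Indeed, any other $\D$ lies in the span of $p-1$ independent integral vectors, and replacing $\D$ by these can only enlarge $X(\D)$.

Consider the determinants $\det(a,(d_i)_{i\in I})$, where $a$ runs over the grid and $I$ over the $(p-1)$-subsets of $\{1,\ldots,N\}$. They are polynomials in the $Np$ entries of the $d_i$. Their zero pattern determines $X(\D)$: a vector $a$ belongs to $X(\D)$ exactly when, for some $I$, the determinant vanishes for $a$ but not for all grid vectors. The sum of their degrees is less than $R^pN^p=R^{p+1/2}$. So there are at most $R^{(p+1/2)Np}$ different sets $X(\D)$.

Choose the $2^k$ vectors $a_v$ independently and uniformly from the grid. The probability that some $X(\D)$ contains all of them is less than $R^{(p+1/2)Np-2^{k-1}}$. This is at most $1$, because $2^k\ge2n^2N\ge(2p+1)pN$.
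\end{proof}

We now place differently oriented polytopes over the vertices of a cube. This device was used by Dash, Dobbs, G\"unl\"uk, Nowicki and \'Swirszcz~\cite{DDGNS} to bound the size of multi-branch split disjunctions from below.

\begin{proof}[Proof of Theorem~\ref{TH-lower}]
Let $Q^v\subseteq[0,M]^p$ be the polytope given by Proposition~\ref{PR-slab} for $a_v$ in dimension $p$, and let
$$Q:=\conv\bigcup_{v\in\{0,1\}^k}Q^v\times\{v\}.$$
An integer point of $Q$ would lie in one of the faces $Q^v\times\{v\}$, so there is none. Given $\D\subseteq\Z^n$ with $|\D|\le N$, obtain $\D'\subseteq\Z^p$ by deleting the last $k$ coordinates, and choose $v$ such that $\D'$ misses $a_v$. Since $v$ is integral,
$$\Sp^t_\D(Q)\supseteq\Sp^t_\D(Q^v\times\{v\})=\Sp^t_{\D'}(Q^v)\times\{v\}.$$
Finally, $\|a_v\|_1\le pN^{2p}\le(2N^4)^{p-1}$. So Proposition~\ref{PR-slab} gives $\rk_\D(Q)\ge\big(M/(96\,n^4N^5)\big)^{p-1}$.
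\end{proof}

\section{The proof of the upper bound}\label{sec-upper}

Let $Q$ and $k$ be as in Theorem~\ref{TH-upper}. In this section the constants in $O(\cdot)$ depend only on $n$. As in Lenstra's algorithm~\cite{Lenstra}, we slice $Q$ along thin directions, here until the slices have codimension $k$. The task is to make the many slices share few directions. For this we adapt the parity argument behind Doignon's theorem~\cite{Doignon}. Put
$$\Delta:=(nM)^n\qquad\text{and}\qquad\eta:=\frac1{n\Delta}.$$

We first keep the coefficients small by Diophantine approximation, in the manner of Frank and Tardos~\cite{FT} and of Dadush and Tiwari~\cite{DT}.

\begin{claim}\label{cl-thin}
Let $W\ne\R^n$ be a rational subspace, let $z\in\Z^n$, and let $F\subseteq Q\cap(z+W^\perp)$ be a nonempty polytope. Then some $d\in\Z^n\setminus W$ has $w_F(d)\le n^{5/2}+1$ and $\|d\|_\infty\le\Delta$.
\end{claim}

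\begin{proof}
Apply Theorem~\ref{TH-flat} in $z+W^\perp$. Every integral linear function on $\Z^n\cap W^\perp$ extends to $\Z^n$, so some $d\in\Z^n\setminus W$ has $w_F(d)\le n^{5/2}$. Choose such a $d$ with $h:=\|d\|_\infty$ minimal. We may assume that $h>\Delta$.

Dirichlet's theorem gives an integer $1\le b\le\Delta$ and $d'\in\Z^n$ with $\|(b/h)d-d'\|_\infty\le1/(nM)$. Then $\|d'\|_\infty\le\Delta$ and $w_F(d')\le n^{5/2}+1$. Suppose that $d'\in W$, and put $u:=\lfloor h/b\rfloor\ge1$. The vector $d-ud'$ lies outside $W$ and has the same width on $F$ as $d$. Its norm is at most $h-ub+u/(nM)<h$, a contradiction. So $d'$ is as required.
\end{proof}

For a set $\D$ of directions, possibly empty, and a number $T>0$, call a nonempty polytope $F\subseteq Q$ \emph{$T$-bad} if the space
$$W:=\operatorname{span}\{d\in\D\st w_F(d)\le T\}$$
has dimension less than $k$, and $F\subseteq z+W^\perp$ for some $z\in\Z^n$.

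\begin{claim}\label{cl-share}
There are $T=O(M^{1/n})$ and a set $\D$ of at most $n^2(n+1)(2^k-1)$ directions, all with $\|d\|_\infty\le\Delta$, for which no polytope is $T$-bad.
\end{claim}

\begin{proof}
We use the following inequality for convex bodies $X,X'\subseteq\R^n$ and $d\ne0$:
\begin{equation}\label{volume}
\frac{w_{X'}(d)}{w_X(d)}\le\frac{\vol(X+X')}{\vol X}.
\end{equation}
To see it, take $u\in X'-X'$ with $du=w_{X'}(d)$, and let $\pi$ be the $(n-1)$-volume of the projection of $X$ onto $u^\perp$. Then $\vol(X+X')\ge\pi\|u\|_2$. Every chord of $X$ parallel to $u$ has length at most $\|u\|_2\,w_X(d)/w_{X'}(d)$, so $\vol X\le\pi\|u\|_2\,w_X(d)/w_{X'}(d)$. This gives~\eqref{volume}.

Let $B:=[0,\eta]^n$, so that $w_B(d)\le1$ whenever $\|d\|_\infty\le\Delta$. Put $q:=n^2(n+1)$ and $\Gamma:=(2M/\eta)^{n/q}=O(M^{1/n})$. For $\ell=0,\ldots,q$ define
$$v_\ell:=(2M)^n\,\Gamma^{-\ell}\qquad\text{and}\qquad T_\ell:=2^{n+\ell}\,\Gamma\,(n^{5/2}+2).$$
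Starting from $\D=\varnothing$, we enlarge $\D$ in stages $\ell=1,\ldots,q$, so that after stage $\ell$
\begin{equation}\label{stage}
\vol(F+B)<v_\ell\qquad\text{for every $T_\ell$-bad polytope $F$.}
\end{equation}
This holds initially, with $\ell=0$. For $\ell=q$ it says that no polytope is $T_q$-bad, because $v_q=\vol B$.

Stage $\ell$ runs as follows. As long as~\eqref{stage} fails, take a polytope $F_i$ that violates it, with its space $W_i$ and its point $z_i$. Add to $\D$ the direction $d_i\notin W_i$ given by Claim~\ref{cl-thin}. We show that this happens at most $2^k-1$ times.

Let $i<j$, and suppose that $z_i+W_i^\perp$ and $z_j+W_j^\perp$ contain integer points that are congruent modulo $2$. We may take these points to be $z_i$ and $z_j$. Put $F:=(F_i+F_j)/2\subseteq Q$ and $z:=(z_i+z_j)/2\in\Z^n$. Consider a direction $d$ that was present at the start of the stage and has $w_F(d)\le T_{\ell-1}$. Its width on both $F_i$ and $F_j$ is at most $T_\ell$. So $d\in W_i\cap W_j$, and $dx=dz$ on $F$. Hence $F$ was $T_{\ell-1}$-bad at the start of the stage, and therefore
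$$\vol(F+B)<v_{\ell-1}\le\Gamma\vol(F_i+B).$$
Now~\eqref{volume}, with $X=F_i+B$ and $X'=F_j+B$, gives
$$w_{F_j}(d)\le2^n\,\Gamma\,(w_{F_i}(d)+1)\qquad\text{whenever }\|d\|_\infty\le\Delta.$$
The right side is at most $T_\ell$ for $d_i$. It is also at most $T_\ell$ for the directions that span $W_i$, since they are constant on $F_i$. So $W_j$ contains both $W_i$ and $d_i$, and $\dim W_j>\dim W_i$.

Consequently, for each $c<k$, the affine spaces $z_i+W_i^\perp$ with $\dim W_i=c$ meet pairwise disjoint sets of classes of $\Z^n/2\Z^n$. Each of them meets $2^{n-c}$ classes, because a basis of $\Z^n\cap W_i^\perp$ extends to a basis of $\Z^n$. So there are at most $2^c$ of them. Summing over $c$, the stage ends after at most $2^k-1$ additions. The claim follows with $T:=T_q$.
\end{proof}

Slicing along these directions may produce affine spaces without integer points. We empty them with the unit vectors, using a strictly convex potential. A different potential of this kind underlies the rank bound in~\cite{BN}.

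\begin{claim}\label{cl-far}
Let $F\subseteq[0,M]^n$ be a polytope at $\ell_\infty$-distance at least $\eta$ from $\Z^n$. Then $\rk_{\{e_1,\ldots,e_n\}}(F)=O(M^3\log M)$.
\end{claim}

\begin{proof}
Let $u_t$ be the maximum of $\|x\|_2^2$ after $t$ rounds. Suppose that the polytope after $t+1$ rounds is nonempty, and let $x$ attain $u_{t+1}$. Round $x$ to a nearest integer point $z$, and let $h:=\|x-z\|_\infty=|x_i-z_i|$, so that $\eta\le h\le1/2$. The point $x$ is a convex combination of points that survive $t$ rounds and have an integral $i$th coordinate. The variance of that coordinate in the combination is at least $h(1-h)\ge h/2$. Hence $u_t\ge u_{t+1}+h/2$.

Put $\psi(u):=\eta+\dist(u,\Z)$. We have $\dist(u_{t+1},\Z)\le\big|\|x\|_2^2-\|z\|_2^2\big|\le2nMh$. So $\psi(u_{t+1})\le4nMh$, and
$$u_t\ge u_{t+1}+\frac{\psi(u_{t+1})}{8nM}.$$
Since $\psi$ is $1$-Lipschitz, it is at most $2\psi(u_{t+1})$ between $u_{t+1}$ and the right side of this inequality. Thus $\int_{u_{t+1}}^{u_t}du/\psi(u)\ge1/(16nM)$. On the other hand,
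$$\int_0^{nM^2}\frac{du}{\psi(u)}=2nM^2\ln\Big(1+\frac1{2\eta}\Big)=O(M^2\log M).$$
So only $O(M^3\log M)$ rounds leave a nonempty polytope.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH-upper}]
Take $\D$ and $T$ from Claim~\ref{cl-share}, and let $\D^+:=\D\cup\{e_1,\ldots,e_n\}$. Then $|\D^+|\le2n^32^k$. A \emph{slice of level $c$} is a nonempty set $F=Q\cap V$, where
$$V=\{x\st d_1x=\gamma_1,\ldots,d_cx=\gamma_c\}$$
for linearly independent $d_1,\ldots,d_c\in\D$ and integers $\gamma_1,\ldots,\gamma_c$. We bound $\rk_{\D^+}(F)$ in three cases.

If $c=k$, choose $n-k$ coordinates that determine a point of $V$. Fixing them leaves at most one point of $F$. This point is not integral, so one round removes it. Observation~\ref{obs-peel} gives $\rk_{\D^+}(F)\le(2M+3)^{n-k}$.

If $V$ contains no integer point, then every integer point violates one of its equations by at least $1$. So $V$ is at $\ell_\infty$-distance at least $1/(n\Delta)=\eta$ from $\Z^n$. Claim~\ref{cl-far} and $k\le n-4$ give $\rk_{\D^+}(F)=O(M^{n-k})$.

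Otherwise $c<k$ and $V$ contains an integer point. As $F$ is not $T$-bad, some $d\in\D$ outside the span of $d_1,\ldots,d_c$ has $w_F(d)\le T$. The nonempty sets $F\cap\{dx=\gamma\}$ with $\gamma\in\Z$ are slices of level $c+1$. By Observation~\ref{obs-peel}, a bound $r\ge1$ for level $c+1$ gives the bound $(2T+3)r$ for $F$.

By downward induction on the level,
$$\rk_{\D^+}(Q)\le(2T+3)^k\cdot O(M^{n-k})=O(M^{n-k+1}).\qedhere$$
\end{proof}

\end{document}
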